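# Worst-Case Bias and Breakdown of MUSIC-Based DOA of a Single Source in White Gaussian Noise With Adversarially Missing Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for MUSIC with missing data assume that the losses are independent of the samples. We determine how many data-dependent losses these guarantees survive. We consider one source with a bounded or Gaussian waveform, a uniform linear array of $n$ sensors, proportionally many snapshots, white circular Gaussian noise, and a fixed signal-to-noise ratio (SNR) above the phase transition. Besides a fixed fraction of random losses, $N$ entries are erased by an adversary who sees the data. For $n^{1/2+\delta}\le N\le n^{1-\delta}$, the largest shift of the estimate is asymptotic to $KN^2\log^2(n/N)/n^3$, with an explicit constant $K$. Hence the usual mean-squared-error (MSE) formula holds in the worst case exactly when $N=o(n^{3/4}/\log n)$. Order $n$ erasures are necessary and sufficient to move the estimate to a prescribed false direction, and we find the sharp constant in the high SNR limit. Discarding the sensors and snapshots with too few received entries restores the MSE formula for $N\le n^{1-\delta}$. No estimator keeps the same error rate once $N/n\to\infty$.**

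***Index Terms*—Adversarial erasures, direction of arrival (DOA), missing data, MUSIC, random matrix theory.**

## I. INTRODUCTION

SAMPLES collected by a distributed array may never reach the processor that estimates the direction of arrival (DOA). A simple response is to replace them by zeros and run MUSIC [2]. Suryaprakash and Nadakuditi [1] studied this procedure for one source, when each entry is received with probability $p$ independently of the data. They proved consistency above a phase transition threshold. Subject to a conjecture, they also derived an MSE expression of order $n^{-3}$. For complete data, central limit theorems for large-array subspace estimators appear in [3], [4]. Recent work on spiked covariance matrices with missing entries [5] also concerns random losses.

Whoever controls a link can, however, drop a packet because of its content, even if authentication prevents them from altering it. We therefore ask: *how many data-dependent losses does it take to mislead MUSIC?*

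Related questions have been studied for other estimators. Koyuncu et al. [6] considered adversarial missingness in causal learning. Ma et al. [7] and Diakonikolas et al. [8] obtained optimal rates for mean estimation and regression under data-dependent missingness. Broderick et al. [9] defined the largest change in an estimate caused by dropping a few observations, and approximated it by a sum of individual influences. Failures of such approximations are exhibited in [10]. Results on robust principal components such as [11], [12] allow values to be modified. We know of no earlier work that determines the effect of worst-case entry erasures on a subspace DOA estimate.

We make three contributions, all for the single-source Gaussian noise model of Section II.

1. We find the exact asymptotic worst-case bias for $n^{1/2+\delta}\le N\le n^{1-\delta}$. It is quadratic in $N$ up to logarithms, so a sum of individual influences misses it. The MSE formula fails at $N\asymp n^{3/4}/\log n$, which is far less than one erasure per sensor.
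2. We show that consistency fails at $N\asymp n$, although the data matrix has order $n^2$ entries.
3. We show that a counting rule raises the tolerance of the MSE formula to $n^{1-\delta}$ erasures, and that the exponent 1 is optimal.

Our random matrix input is the isotropic Marchenko–Pastur law [13], [14], used with the finite-rank resolvent calculation of [15]. We also use the standard leave-out argument for eigenvector entries (see [16] for recent results on their fluctuations).

Section II gives the model. Sections III, IV and V treat the three contributions in order, and Section VI concludes. Supporting estimates are proved in the appendices.

## II. SYSTEM MODEL AND THE ERASURE ADVERSARY

We describe the DOA by the phase increment $\omega$ between adjacent sensors. The manifold vector has entries

$$a(\omega)_i=n^{-1/2}e^{\jmath(i-(n+1)/2)\omega},\qquad i=1,\dots,n.$$

The source is at $\omega_0$, and we write $a=a(\omega_0)$. The $n\times m$ snapshot matrix is $X=\theta av^*+Z$, where $Z$ has independent $\mathcal{CN}(0,1/m)$ entries. The unit vector $v$ satisfies one of the following.

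- **(W1)** It is deterministic and $\sqrt m\|v\|_\infty$ is bounded, as for a constant modulus signal.
- **(W2)** It is a normalized standard complex Gaussian vector, independent of everything else.

The mask $M$ has independent Bernoulli($p$) entries and is independent of $X$. Put $\ell=p\theta^2$ and $c=n/m$. **Throughout, $\theta>0$ and $p\in(0,1]$ are fixed, $c\to c_0\in(0,\infty)$, and $\ell>\sqrt{c_0}$.** The last condition is the phase transition condition of [1].

Up to a scaling that does not affect MUSIC, the zero-filled data matrix is

$$Y=p^{-1/2}M\circ X=\sqrt\ell\,av^*+W+\Delta, \tag{1}$$

where $W=p^{-1/2}M\circ Z$ and $\Delta=p^{-1/2}\theta\,\mathrm{diag}(a)(M-\mathbb EM)\,\mathrm{diag}(\bar v)$.

An adversary who knows the data and all parameters erases a set $S$ of entries. Let $E_S$ equal $Y$ on $S$ and zero elsewhere. Let $\hat u_S$ be the leading left singular vector of $Y_S=Y-E_S$. MUSIC returns

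$$\hat\omega_S\in\arg\max_\omega|a(\omega)^*\hat u_S|^2,$$

represented within $\pi$ of $\omega_0$. We omit the subscript when $S=\emptyset$.

*Notation.* An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\varepsilon B$ is overwhelming for every $\varepsilon>0$. Our bounds involving $S$ hold simultaneously for all admissible $S$. Under (W2) we condition on $v$ when convenient, on the overwhelming event $\sqrt m\|v\|_\infty\le\log n$. Since $\|M-\mathbb EM\|\prec\sqrt n$,

$$\max|Y_{ij}|\prec n^{-1/2},\qquad \max|Y_{ij}-W_{ij}|\prec n^{-1},\qquad\|\Delta\|\prec n^{-1/2}. \tag{2}$$

A *line* is a sensor (row) or a snapshot (column). The lines index the matrices

$$H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad \mathcal E=\begin{pmatrix}0&E_S\\E_S^*&0\end{pmatrix},$$

and we pad vectors in $\mathbb C^n$ or $\mathbb C^m$ with zeros as needed. We write $k_\nu$ for the number of elements of $S$ in line $\nu$.

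Let $(\sigma,\hat u,\hat v)$ be the leading singular triple of $Y$, with $a^*\hat u\ge0$. Define

$$\psi=(\hat u,\hat v),\qquad P=\tfrac12\psi\psi^*,\qquad d=\frac{a'(\omega_0)}{\|a'(\omega_0)\|},\qquad f=(\sigma-H)^+d,$$

where $+$ denotes the pseudoinverse. Note that $d\perp a$ and $\|a'\|^2=(n^2-1)/12$.

Finally, define positive constants by

$$\sigma_*^2=\frac{(1+\ell)(c+\ell)}{\ell},\qquad\alpha^2=\frac{\ell^2-c}{\ell(\ell+c)},\qquad\beta^2=\frac{\ell^2-c}{\ell(\ell+1)},$$

$$g_1^2=\frac{1+\ell}{\ell(c+\ell)},\qquad g_2^2=\frac{c+\ell}{\ell(1+\ell)}.$$

They satisfy

$$\ell g_1g_2=1,\quad\alpha=\sqrt\ell g_1\beta,\quad\beta=\sqrt\ell g_2\alpha,\quad\alpha^2+cg_1^2=\beta^2+g_2^2=1. \tag{3}$$

Set $\psi_*=(\alpha a,\beta v)$ and $P_*=\frac12\psi_*\psi_*^*$. For a line $\nu$, the symbol $g_\nu$ means $g_1$ if $\nu$ is a sensor and $g_2$ if it is a snapshot.

## III. WORST-CASE BIAS AND MSE OF THE DOA ESTIMATE

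### A. Main Results

**Proposition 1 (Effect of the Erasures):** Fix $\delta>0$ and let $n^{1/2+\delta}\le N\le n^{1-\delta}$. For all $|S|\le N$,

$$n(\hat\omega_S-\hat\omega)=\frac{\sqrt{12}}\alpha\sum_\nu g_\nu\,\mathrm{Re}\big[\overline{(\mathcal Ef)_\nu}(\mathcal E\psi)_\nu\big]+O_\prec\big(n^{-\delta/2}N^2/n^2\big). \tag{4}$$

Define $K=\max\{K_{\rm sen},K_{\rm snap}\}$, where

$$K_{\rm snap}=\frac{\sqrt3\,c^2}{4p(\ell^2-c)}\cdot\frac{\sqrt{1+\ell}}{\ell},\qquad
K_{\rm sen}=\frac{\sqrt3\,c^2}{4p(\ell^2-c)}\cdot\begin{cases}\sqrt{1+c/\ell}&\text{under (W1)},\\ \sqrt{1+\ell}&\text{under (W2)}.\end{cases}$$

**Theorem 1 (Worst-Case Bias):** Under the hypotheses of Proposition 1,

$$\max_{|S|\le N}(\hat\omega_S-\hat\omega)=(K+o_P(1))\,\frac{N^2\log^2(n/N)}{n^3}.$$

The same holds for $\max_{|S|\le N}(\hat\omega-\hat\omega_S)$. Both values are attained asymptotically by erasures within a single line.

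**Corollary 1 (Worst-Case MSE):** Suppose that $N\log n/n^{3/4}\to\tau\in[0,\infty)$. With $c=c_0$, put

$$V=\frac{6c(1+\ell)}{\ell^2-c},\qquad b=\frac{K\tau^2}{16}.$$

Then $n^{3/2}\max_{|S|\le N}|\hat\omega_S-\omega_0|$ converges in distribution to $|\mathcal N(0,V)|+b$, and

$$n^3\,\mathbb E\max_{|S|\le N}(\hat\omega_S-\omega_0)^2\longrightarrow V+2b\sqrt{2V/\pi}+b^2.$$

### B. Discussion

For $N=0$, Corollary 1 gives the MSE $V/n^3$. To leading order this is the expression of [1], obtained here for Gaussian noise without the conjecture made there. By monotonicity in $N$, the worst-case MSE is asymptotic to $V/n^3$ if and only if $N=o(n^{3/4}/\log n)$.

The exponent $3/4$ can be read from (4). Up to logarithms, $N$ erasures in one line can make both factors of a summand as large as $N/n$. Their product competes with the statistical error $n^{-1/2}$ of $n\hat\omega$. The term linear in the erased entries is only $O_\prec(Nn^{-3/2})$, so a linearized analysis would declare every $N\le n^{1-\delta}$ harmless.

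The best line to attack depends on the SNR. For a Gaussian waveform it is a sensor when $p\theta^2>1$, and a snapshot when $p\theta^2<1$. The constant $K$ comes from Gaussian extremes, and we make no claim about its accuracy at moderate $n$.

### C. Proof of Proposition 1

Let $\mathcal A$ consist of $d$ and the vectors $n^{-k}a^{(k)}(\omega)$, for $k=0,1,2$ and all $\omega$.

**Lemma 1:** There is $\eta_0>0$ such that the following holds for $1/n\le\eta\le\eta_0$. If $P'$ is Hermitian and $|x^*(P'-P_*)y|\le\eta$ for all $x,y\in\mathcal A$, then every maximizer $\omega$ of $a(\omega)^*P'a(\omega)$ satisfies

$$n(\omega-\omega_0)=\frac{2\sqrt{12}}{\alpha^2}\,\mathrm{Re}(d^*P'a)+O(\eta^2).$$

*Proof:* Write the objective as $F(s)$, where $s=n(\omega-\omega_0)$. With $P_*$ in place of $P'$, it becomes

$$F_*(s)=\frac{\alpha^2}{2}\left(\frac{\sin(s/2)}{n\sin(s/2n)}\right)^2.$$

The difference $F-F_*$ and its first two derivatives are $O(\eta)$. For $|s|\le\pi n$, the quantity $F_*(0)-F_*(s)$ is at least a constant times $\min(s^2,1)$. Hence a maximizer has $s^2=O(\eta)$.

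On this range, $F''=-\alpha^2\|a'\|^2/n^2+O(\eta)$. Also $F'(0)=2(\|a'\|/n)\,\mathrm{Re}(d^*P'a)=O(\eta)$. Solving $F'(s)=0$ gives the claim. ∎

Let $G(z)=(z-H)^{-1}$ and $G_S(z)=(z-H+\mathcal E)^{-1}$. Let $\Gamma$ be a circle of small fixed radius around $\sigma_*$, and write $\langle F\rangle=(2\pi\jmath)^{-1}\oint_\Gamma F(z)\,dz$. Lemma 2 in Appendix A gives $P=\langle G\rangle$. It also provides an analytic diagonal matrix $\Pi(z)$ with $\Pi(\sigma_*)=\mathrm{diag}(g_\nu)$ such that, for $z\in\Gamma$ and $x\in\mathcal A$,

$$\|G\|\le C,\qquad\|Gx\|_\infty\prec n^{-1/2},\qquad\max_{\mu,\nu}|(G-\Pi)_{\mu\nu}|\prec n^{-1/2}. \tag{5}$$

By (2), $\|\mathcal E\|\prec\sqrt{N/n}$. Thus the leading eigenprojection of $H-\mathcal E$ is $P_S=\langle G_S\rangle$, and $\|G_S-G\|\prec\sqrt{N/n}$. For $x,y\in\mathcal A$, (2) and (5) give

$$x^*G\mathcal EGy\prec Nn^{-3/2},\qquad(\mathcal EGy)_\nu\prec k_\nu/n.$$

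The identity $G_S=G-G\mathcal EG+G\mathcal EG_S\mathcal EG$ therefore yields

$$x^*(G_S-G)y\prec Nn^{-3/2}+n^{-2}\sum_\nu k_\nu^2. \tag{6}$$

This step uses only (2), the first two bounds in (5), and $N\le n^{1-\delta}$.

Since $\sum_\nu k_\nu\le2N$, the vector $\mathcal EGy$ has $\ell_1$ norm $O_\prec(N/n)$. In the last term of the identity, replace $G_S$ by $G$ using the operator norm bound. Then replace $G$ by $\Pi$ using the entrywise bound. We obtain

$$d^*(G_S-G)a=d^*G\mathcal E\Pi\mathcal EGa+O_\prec\big(Nn^{-3/2}+(N/n)^{5/2}\big).$$

We now integrate over $\Gamma$. By Lemma 2, $d^*\psi\prec n^{-1/2}$ and $\|\psi\|_\infty\prec n^{-1/2}$. Hence the pole of the left factor $d^*G$ contributes $O_\prec(n^{-1/2}N^2/n^2)$. The analytic part of that factor equals $f^*$ at $z=\sigma$, and $Ga$ has residue $Pa$ there. Since $\hat u^*a-\alpha$ and $\sigma-\sigma_*$ are $O_\prec(n^{-1/2})$,

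$$d^*(P_S-P)a=\frac\alpha2f^*\mathcal E\,\Pi(\sigma_*)\,\mathcal E\psi+O_\prec\big(n^{-\delta/2}N^2/n^2\big).$$

By Lemma 2 and (6), Lemma 1 applies to both $P$ and $P_S$ with $\eta\prec n^{-1/2}+N^2/n^2$. Its error $O(\eta^2)$ is absorbed in the error term above. Subtracting the two expansions proves (4). ∎

### D. Proof of Theorem 1

Put $L=\log(n/N)$, so that $L\ge\delta\log n$. For each line $\mu$, define $w_\mu\in\mathbb C^2$ by

$$\sqrt n\,(\psi_\mu,f_\mu)^T=u_\mu+\Sigma_\mu w_\mu, \tag{7}$$

using the bounded offsets and diagonal matrices in the table.

| Line | $u_\mu^T$ | $\Sigma_\mu$ |
|---|---|---|
| Sensor $i$ | $\sqrt n(\alpha a_i,\ g_1d_i)$ | $\sqrt c\,g_1\,\mathrm{diag}(1,(\ell^2-c)^{-1/2})$ |
| Snapshot $j$, (W1) | $\sqrt n(\beta v_j,\ 0)$ | $\sqrt c\,\mathrm{diag}(g_2,(\ell^2-c)^{-1/2})$ |
| Snapshot $j$, (W2) | $0$ | $\sqrt c\,\mathrm{diag}(1,(\ell^2-c)^{-1/2})$ |

Let $H_0$ be $H$ with $Y$ replaced by $W$, and put $\xi_{\nu\mu}=\sqrt{pm}\,(H_0)_{\nu\mu}$. For crossing lines, $\xi_{\nu\mu}$ is $\mathcal{CN}(0,1)$ with probability $p$ and zero otherwise. For a set $A$ of lines crossing $\nu$, put

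$$\Phi_\nu(A)=\sum_{\mu\in A}\xi_{\nu\mu}w_\mu.$$

Let $A_\nu$ index the erasures in line $\nu$. With probability $1-O(n^{-2})$ we have $\max|\xi_{\nu\mu}|\le2\sqrt{\log n}$. Then (2) and (7) give

$$\big((\mathcal E\psi)_\nu,(\mathcal Ef)_\nu\big)^T=(pmn)^{-1/2}\big[\Sigma'\Phi_\nu(A_\nu)+O(k_\nu\sqrt{\log n})\big], \tag{8}$$

where $\Sigma'$ is the common matrix of the lines crossing $\nu$. By (3) and the table,

$$\frac{\sqrt{12}\,g_\nu\det\Sigma'}{\alpha\,pmn}=\frac{8K_\nu}{n^2}, \tag{9}$$

where $K_\nu$ is $K_{\rm sen}$ or $K_{\rm snap}$ according to the type of $\nu$.

*Upper bound.* Fix a small $\varepsilon>0$, and call $\nu$ heavy if $k_\nu\ge Nn^{-\varepsilon}$. The other lines contribute $O_\prec(n^{-2}\sum k_\nu^2)=O_\prec(N^2n^{-2-\varepsilon})$ to (4).

There are at most $n^\varepsilon$ heavy lines of each type. An erasure is counted twice among them only where two of them cross, so $\sum_{\rm heavy}k_\nu\le N+n^{2\varepsilon}$.

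Lemma 5(i) in Appendix B gives $\|\Phi_\nu(A_\nu)\|\le(\frac12+C\varepsilon)k_\nu L$ for every heavy line. Use (8), (9) and $|x_1x_2|\le\|x\|^2/2$. With probability $1-O(n^{-\varepsilon})$, we obtain

$$\max_{|S|\le N}n|\hat\omega_S-\hat\omega|\le(1+C\varepsilon)KN^2L^2/n^2. \tag{10}$$

*Lower bound.* Fix a line $\nu$ with $K_\nu=K$. Erase the $N$ entries supplied by Lemma 5(ii) for $e=(1,\pm1)^T/\sqrt2$. By (8) and (9), this line contributes $\pm(1+O(\varepsilon))KN^2L^2/n^2$ to (4). Every other line has $k_\mu\le1$, so together they contribute $O_\prec(N/n^2)$. Letting $\varepsilon\to0$ completes the proof. ∎

### E. Proof of Corollary 1

Lemmas 1 and 2 give

$$n^{3/2}(\hat\omega-\omega_0)=\frac{\sqrt{12}}\alpha\sqrt n\,\mathrm{Re}(d^*\hat u)+O_\prec(n^{-1/2}).$$

The error is polynomially bounded, so it also tends to zero in $L^2$.

Write $d_i=\jmath t_ia_i$, where the $t_i$ are real, $\sum t_i=0$, $\sum t_i^2=n$ and $|t_i|\le\sqrt3$. Put $y_i=\mathrm{Im}(n\bar a_i\hat u_i)$. Then

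$$\sqrt n\,\mathrm{Re}(d^*\hat u)=n^{-1/2}\sum_it_iy_i,\qquad\sum_iy_i=0,\qquad\sum_iy_i^2\le n.$$

Given $v$, the rows of $\mathrm{diag}(\sqrt n\,\bar a)Y$ are independent and identically distributed. Hence $(y_i)$ is exchangeable on the overwhelming, permutation invariant event that $\sigma$ is simple and $a^*\hat u\ne0$. Given the unordered values $y_i$, the sum above is a permutation statistic with mean zero and variance $(n-1)^{-1}\sum y_i^2$.

Lemma 4 and Chebyshev's inequality show that this variance equals $(1-\alpha^2)/2+o_P(1)$. Also $\max|y_i|\prec1$. Hoeffding's theorem [18] gives asymptotic normality whenever

$$\frac{n\max t_i^2\max y_i^2}{\sum t_i^2\sum y_i^2}\to0,$$

which holds here. Since $6(1-\alpha^2)/\alpha^2\to V$, the variable $n^{3/2}(\hat\omega-\omega_0)$ converges to $\mathcal N(0,V)$, together with its second moment.

Let $\tau>0$. Then $L\sim\frac14\log n$, so both maxima in Theorem 1, multiplied by $n^{3/2}$, converge to $b$ in probability. They are bounded by a constant outside an event of probability $O(n^{-\varepsilon})$, by (10). They are $O_\prec(1)$ by (4), and they never exceed $2\pi n^{3/2}$. These three bounds give convergence in $L^2$, and both assertions follow. The case $\tau=0$ follows by monotonicity in $N$. ∎

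## IV. BREAKDOWN OF CONSISTENCY

### A. Number of Erasures Needed

Let $\varphi$ and $Q$ be the standard normal density and upper tail, and put

$$\gamma=\max_t\frac{\varphi(t)^2}{2Q(t)}\approx0.2025,$$

with maximizer $t_*\approx0.612$.

**Theorem 2 (Breakdown):** There are positive constants $C_0=C_0(p,c_0)$ and $\kappa_0=\kappa_0(\theta,p,c_0)$ with the following property. Fix $\rho\in(0,\pi)$ and a direction $\omega_1\ne\omega_0$. With probability tending to one:

(a) Every $S$ with $|S|\le m\max\{\kappa_0,(\sqrt\ell-C_0)_+^2/\gamma\}$ gives $|\hat\omega_S-\omega_0|<\rho$.

(b) Some $S$ with $|S|\le m(\sqrt\ell+C_0)^2/\gamma$ gives $|\hat\omega_S-\omega_1|\le2\pi/n$, modulo $2\pi$.

Thus, if $n\to\infty$ and then $\theta\to\infty$, the breakdown number is asymptotic to $mp\theta^2/\gamma\approx4.94\,mp\theta^2$. Here $mp\theta^2$ is the received signal energy divided by the noise variance per sample. The attack in (b) erases a fraction $Q(t_*)\approx27\%$ of the received entries in boundedly many snapshots. The same scalar optimization underlies Kelley's 27 percent rule [19].

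### B. Proof of Theorem 2(b)

Let $a_1=a(\omega_1)$. In the first $k$ snapshots, with $k$ fixed, erase every received entry for which

$$\mathrm{Re}\big(\sqrt{2mn}\,\bar a_{1,i}Z_{ij}\big)<-t_*.$$

The remaining noise in each such snapshot has mean $\varphi(t_*)\sqrt{pc/2}\;a_1$. Therefore

$$Y_S=\sqrt\ell\,av^*+s\,a_1v_1^*+W',\qquad s=\varphi(t_*)\sqrt{kpc/2},$$

where $v_1$ is the normalized indicator of these snapshots. Up to an error of vanishing norm, $W'$ has independent centered entries of sub-Gaussian norm $O((pm)^{-1/2})$. By (17) in Appendix C, $\|W'\|\le C_1(p,c_0)$ with probability tending to one. The law of large numbers gives $\gamma|S|/m=s^2+o_P(1)$.

Choose the least $k$ for which the limit of $s$ exceeds $\sqrt\ell+20C_1$. Then $|S|$ obeys the stated bound for a suitable $C_0$.

Since $a^*a_1\to0$ and $v^*v_1\to0$, Wedin's $\sin\Theta$ theorem places $\hat u_S$ within $1/4$ of $a_1$, up to a phase. It follows that $|a(\hat\omega_S)^*a_1|\ge1/2$. The bound $|a(\omega)^*a_1|\le\pi/(n|\omega-\omega_1|)$, valid for $|\omega-\omega_1|\le\pi$, finishes the proof. ∎

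### C. Proof of Theorem 2(a)

By Lemma 6 in Appendix C, $\|E_S\|$ is uniformly as small as we wish for $|S|\le\kappa_0m$, if $\kappa_0$ is small. The spectral gap in Lemma 2 makes $\|P_S-P\|$ equally small, up to a constant. Lemma 1 then gives $\hat\omega_S-\omega_0=O(1/n)$.

Now fix any $\kappa>0$, and suppose that $|S|\le\kappa m$ and $|\hat\omega_S-\omega_0|\ge\rho$. Put $a_1=a(\hat\omega_S)$, so that $a^*a_1=o(1)$. Put $F=W+\Delta-E_S$, which has bounded norm by Lemma 6.

Write a leading right singular vector of $Y_S$ as $v\cos\vartheta+v'\sin\vartheta$, where $v'\perp v$ is a unit vector and $0\le\vartheta\le\pi/2$. Let $e=Fv$ and $y=Fv'$. We claim that

$$\|e\|^2+\|y\|^2\ge\ell-o(1). \tag{11}$$

First, $\sup_\omega|a(\omega)^*e|\prec n^{-1/2}$. For the term $W$ this follows from a Gaussian tail bound and a net. For $\Delta$ and $E_S$ it follows from (2).

We may therefore assume $\|y\|<\|\sqrt\ell a+e\|$, since otherwise (11) holds. The pair $(\cos\vartheta,\sin\vartheta)$ maximizes

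$$\|(\sqrt\ell a+e)\cos\vartheta+y\sin\vartheta\|.$$

Interchanging its two coordinates shows that $\cos\vartheta\ge\sin\vartheta$.

Put $x=-\mathrm{Re}(a^*y)$. The inequality $|a^*\hat u_S|\le|a_1^*\hat u_S|$ implies

$$\sqrt\ell\cos\vartheta\le(x+|a_1^*y|)\sin\vartheta+o(1).$$

Thus $\sin\vartheta$ is bounded away from zero, and $|a_1^*y|\ge\sqrt\ell-x-o(1)$. This proves (11) if $x\le0$, and (11) is immediate if $x\ge\sqrt\ell$.

Suppose that $0<x<\sqrt\ell$. Changing the sign of $\sin\vartheta$ in the maximization shows that $\mathrm{Re}(\sqrt\ell a+e)^*y\ge0$. If $y_\perp$ is the part of $y$ orthogonal to $a$ and $a_1$, this gives

$$\sqrt\ell\,x\le\mathrm{Re}(e^*y_\perp)+o(1)\le\tfrac12(\|e\|^2+\|y_\perp\|^2)+o(1).$$

Consequently,

$$\|e\|^2+\|y\|^2\ge2\sqrt\ell\,x+x^2+(\sqrt\ell-x)^2-o(1)\ge\ell-o(1),$$

which proves (11).

By (11), the triangle inequality and Lemma 6,

$$\sqrt\ell\le\sqrt2\,\|W\|+\sqrt{\gamma\kappa}+h(\kappa)+o_P(1).$$

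This is impossible for $\sqrt{\gamma\kappa}\le\sqrt\ell-C_0$, once $C_0(p,c_0)$ is large enough. ∎

## V. RESTORING THE MSE BY SCREENING

### A. The Screened Estimator

The attack of Theorem 1 leaves a visible deficit in one line. Suppose that the processor knows $p$. It sets to zero every sensor with fewer than $pm-\sqrt n\log n$ received entries, and every snapshot with fewer than $pn-\sqrt n\log n$. It then runs MUSIC, and we call the result $\tilde\omega_S$. The rule resembles the trimming step of Keshavan et al. [17], which removes overrepresented lines for a different reason.

**Theorem 3 (Screening and Its Optimality):**

(a) If $N\le n^{1-\delta}$ for a fixed $\delta>0$, then

$$\max_{|S|\le N}|\tilde\omega_S-\hat\omega|\prec Nn^{-5/2}+n^{-2},\qquad n^3\,\mathbb E\max_{|S|\le N}(\tilde\omega_S-\omega_0)^2\to V.$$

(b) Let $N\to\infty$ with $N\le nm$, and put $t=N/(\theta mn^{3/2})$. Let $\check\omega_S$ be any estimator based on the received entries and their positions, even one that knows $v$, $\theta$ and $p$. For at least one $\omega_0\in\{0,t\}$,

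$$\mathbb P\Big(\max_{|S|\le N}|\check\omega_S-\omega_0|\ge t/2\Big)\ge\tfrac12-o(1).$$

Since $t\asymp Nn^{-5/2}$, the dependence on $N$ in (a) is optimal up to a factor $n^{o(1)}$. No estimator retains the rate $n^{-3/2}$, uniformly in the direction, when $N/n\to\infty$.

### B. Proof of Theorem 3

(a) We may assume that $S$ contains only observed entries. By Hoeffding's inequality, the event that all line sums of $M$ are within $\frac12\sqrt n\log n$ of their means is overwhelming.

On this event, every discarded line has $k_\nu\ge\frac12\sqrt n\log n$. The set $T$ of discarded lines thus has size at most $4N/(\sqrt n\log n)$. Every retained line has $k_\nu\le\frac32\sqrt n\log n$.

By Lemma 3, deleting $T$ changes $x^*Gy$ by $O_\prec(Nn^{-3/2})$ for $x,y\in\mathcal A$, and preserves the first two bounds in (5). We can therefore apply (6) to the remaining matrix. The retained lines satisfy $\sum k_\nu^2\prec N\sqrt n$, so their erasures also cost $O_\prec(Nn^{-3/2})$.

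Let $P'$ be the contour integral of the resulting resolvent. We have shown that $x^*(P'-P)y\prec Nn^{-3/2}$, and in particular $P'\ne0$. By interlacing and Weyl's inequality, only the largest eigenvalue can lie inside $\Gamma$. Hence $P'$ is the leading eigenprojection.

Lemma 1 with $\eta\prec n^{-1/2}$ proves the first assertion. The second follows from Corollary 1 with $N=0$.

(b) Use the same $M$ and $v$ for the directions $0$ and $t$. Couple the two versions of each $X_{ij}$ maximally, independently over the entries, as in the lower bounds of robust statistics (compare [7], [8]).

The total variation distance between $\mathcal{CN}(\mu,1)$ and $\mathcal{CN}(\mu',1)$ is at most $|\mu-\mu'|$. Entry $(i,j)$ therefore differs with probability at most $\theta\sqrt{mn}\,|v_j|\,t/2$. Since $\|v\|_1\le\sqrt m$, the expected number of disagreements is at most $N/2$. By Chebyshev's inequality, there are at most $N$ with probability $1-o(1)$.

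Erasing the disagreements makes the two observations identical. The estimate is then at distance at least $t/2$ from one of the two directions. ∎

## VI. CONCLUSION

For a single source in white Gaussian noise above the phase transition, the MSE formula for MUSIC survives $o(n^{3/4}/\log n)$ data-dependent erasures and no more. Consistency is lost at order $n$ erasures. Counting the received entries in each line recovers the optimal tolerance of the MSE formula, up to an arbitrarily small power of $n$. The exact breakdown constant at finite SNR remains open, as do the cases of several sources and non-Gaussian noise.

## APPENDIX A
## RANDOM MATRIX ESTIMATES

### A. The Resolvent Near the Outlier

Let $g_1(z),g_2(z)\sim1/z$ be the analytic solutions of

$$1/g_1(z)=z-g_2(z),\qquad1/g_2(z)=z-cg_1(z),$$

and put $\Pi(z)=\mathrm{diag}(g_1(z)I_n,\,g_2(z)I_m)$. We take $\Gamma$ small enough to stay to the right of $1+\sqrt{c_0}$.

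We use [13, Theorems 2.5 and 2.10, Remarks 2.6, 2.7 and 2.11]. These apply when $\sqrt mW$ has independent centered complex entries of unit variance with uniformly bounded moments. They give $\|W\|=1+\sqrt c+O_\prec(n^{-2/3})$ and

$$x^*\big[(z-H_0)^{-1}-\Pi(z)\big]y\prec n^{-1/2},\qquad z\in\Gamma, \tag{12}$$

for deterministic unit vectors $x,y$ in the same block.

For different blocks, (12) is part of the anisotropic law of [14], and here it also has a direct proof. Extend $t\mapsto1/(z-t)$ from an interval slightly larger than $[-1-\sqrt{c_0},1+\sqrt{c_0}]$ to a Lipschitz function on $\mathbb R$. Given $M$, the off-diagonal block of this function of $H_0$ is odd in $Z$ and Lipschitz in Frobenius norm. Gaussian concentration gives (12).

Nets of polynomial size make these bounds simultaneous over $z\in\Gamma$ and $x,y\in\mathcal A$.

**Lemma 2:** With overwhelming probability, all eigenvalues of $H$ except $\sigma$ are at most $1+\sqrt c+o(1)$. Moreover, $\sigma-\sigma_*\prec n^{-1/2}$ and (5) holds. If $x$ is $v$, a coordinate vector, or an element of $\mathcal A$, then

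$$x^*(\psi-\psi_*)\prec n^{-1/2},\qquad x^*(f-g_1d)\prec n^{-1/2}. \tag{13}$$

Writing $f=(f^{(1)},f^{(2)})$ in blocks, we have, up to errors $O_\prec(n^{-1/2})$,

$$\hat u^*f^{(1)}=\hat v^*f^{(2)}=0,\qquad\|f^{(1)}\|^2=\frac{\ell^2g_1^2}{\ell^2-c},\qquad\|f^{(2)}\|^2=\frac1{\ell^2-c}. \tag{14}$$

*Proof:* The first assertion follows from (1), (2) and interlacing.

Put $q(z)=1/(g_1(z)g_2(z))$. The defining equations give $zg_1(z)=1+1/q$ and $z^2=(1+q)(c+q)/q$. On the real axis to the right of $1+\sqrt c$, the function $q$ increases from $\sqrt c$. Hence $q=\ell$ at $\sigma_*$ and nowhere else in the disc, and

$$g_k(\sigma_*)=g_k,\qquad q'(\sigma_*)=\frac{2\sigma_*\ell^2}{\ell^2-c}.$$

By (2), (12) and the matrix inversion lemma, $G$ is bounded on $\Gamma$ and $x^*(G-G_*)y\prec n^{-1/2}$. Here $G_*=\Pi$ on the orthogonal complement of $a$ and $v$. In the basis $(a,v)$,

$$G_*=\frac{1}{1-\ell/q}\begin{pmatrix}g_1(z)&\sqrt\ell/q\\ \sqrt\ell/q&g_2(z)\end{pmatrix}.$$

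This proves (5).

The only pole of $G_*$ inside $\Gamma$ is simple, with residue $P_*$. Integrating $G$ and $(z-\sigma_*)G$ gives the assertions on $\psi$ and $\sigma$. The assertion on $f$ follows from $f=\langle Gd/(z-\sigma)\rangle$ and $G_*d=g_1(z)d$. In the same way,

$$\|f\|^2=-\langle d^*Gd/(z-\sigma)^2\rangle=-g_1'(\sigma_*)+O_\prec(n^{-1/2}).$$

Take the real inner product of $(\sigma-H)f=d-Pd$ with $(f^{(1)},-f^{(2)})$. This gives

$$\|f^{(1)}\|^2-\|f^{(2)}\|^2=g_1/\sigma_*+O_\prec(n^{-1/2}).$$

Now $g_1/\sigma_*=1/(c+\ell)$ and $-g_1'(\sigma_*)-g_1/\sigma_*=2/(\ell^2-c)$, so the two norms in (14) follow.

Finally, $\psi^*f=0$. The vector $(\hat u,-\hat v)$ is an eigenvector of $H$ for $-\sigma$, so its inner product with $f$ is $\hat u^*d/(2\sigma)\prec n^{-1/2}$. These two facts give the rest of (14). ∎

### B. Deleting Lines

Let $G^T$ be the resolvent of $H$ with the lines in $T$ removed, padded with zeros.

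**Lemma 3:** Simultaneously for all $|T|\le n^{1/2-\delta}$, $z\in\Gamma$, $x,y\in\mathcal A$ and $\mu\notin T$, we have $\|G^T\|\le C$ with overwhelming probability, and

$$|x^*(G-G^T)y|+|((G-G^T)y)_\mu|\prec\frac{|T|}n,\qquad\|(G-G^T)y\|\prec\sqrt{\frac{|T|}n}.$$

*Proof:* By (5), $\|G_{TT}-\Pi_{TT}\|\prec|T|n^{-1/2}$, so $G_{TT}^{-1}$ is bounded. The vectors $(x^*G)_T$, $(Gy)_T$ and $G_{\mu T}$ have norm $O_\prec(\sqrt{|T|/n})$. Apply the Schur complement identity $G-G^T=G_{\cdot T}G_{TT}^{-1}G_{T\cdot}$. ∎

For a line $\nu$, define $w_\mu^\nu$ by replacing $\psi$ and $f$ in (7) with

$$(2/\alpha)\langle G^{\{\nu\}}a\rangle\qquad\text{and}\qquad\langle G^{\{\nu\}}d/(z-\sigma_*)\rangle.$$

Such integrals are set to zero when undefined. The vectors $w^\nu_\mu$ are independent of the mask and noise in line $\nu$. Lemmas 2 and 3 give

$$\max_{\mu\ne\nu}\|w_\mu-w_\mu^\nu\|\prec n^{-1/2}. \tag{15}$$

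### C. Gaussian Approximation of the Coordinates

**Lemma 4:** For any two distinct lines $\mu,\nu$ of the same type, $(w_\mu,w_\nu)$ is within $O_\prec(n^{-1/2})$ of a pair of independent $\mathcal{CN}(0,I_2)$ vectors, on a possibly enlarged probability space. The estimate is uniform in the pair.

*Proof:* Take two sensors, forming a set $T$. The block inverse formula gives

$$(Gy)_T=G_{TT}\big(y_T+H_{T\cdot}G^Ty\big).$$

By (5), for $i\in T$ and $y\in\{a,d\}$,

$$(Gy)_i=g_1(z)\big(y_i+H_{i\cdot}G^Ty\big)+O_\prec(n^{-1}).$$

Integration yields

$$\psi_i=H_{i\cdot}x+O_\prec(n^{-1}),\qquad f_i=g_1d_i+H_{i\cdot}x'+O_\prec(n^{-1}), \tag{16}$$

where

$$x=(2/\alpha)\langle g_1(z)G^Ta\rangle,\qquad x'=\langle g_1(z)G^Td/(z-\sigma_*)\rangle.$$

Given $v$, these two vectors are independent of the rows in $T$. By Lemmas 2 and 3, their entries are $O_\prec(n^{-1/2})$, and

$$\|x-g_1\psi\|+\|x'-g_1f\|\prec n^{-1/2}.$$

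By Hoeffding's inequality for the mask, the signal part of $H_{i\cdot}x$ equals $\sqrt\ell\,a_iv^*x+O_\prec(n^{-1})$. By (3) and (13), this is $\alpha a_i+O_\prec(n^{-1})$. The signal part of $H_{i\cdot}x'$ is $O_\prec(n^{-1})$ in the same way.

Condition on $v$, the mask, and the rows outside $T$. The two vectors $\sqrt n\sum_jW_{ij}(x_j,x'_j)^T$, $i\in T$, are then independent circular Gaussian vectors. Their covariances are

$$\frac cp\sum_jM_{ij}\begin{pmatrix}x_j\\x_j'\end{pmatrix}\begin{pmatrix}x_j\\x_j'\end{pmatrix}^{\!*}=\Sigma_i^2+O_\prec(n^{-1/2}),$$

by Hoeffding's inequality and (14). Normalize each vector by its conditional covariance, substituting an independent Gaussian vector if that covariance is singular. Together with (16), this proves the claim for sensors.

For snapshots, the same argument uses $g_2(z)$ and the first blocks in (14). Given $v$, it yields the offset $\sqrt n(\beta v_j,0)$ and the covariance $c\,\mathrm{diag}(g_2^2,(\ell^2-c)^{-1})$. This is the claim under (W1).

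Under (W2), the two values $\sqrt m\,v_j$ are within $O_\prec(n^{-1/2})$ of independent $\mathcal{CN}(0,1)$ variables. These are independent of the Gaussian vectors just constructed. The claim follows from $\beta^2+g_2^2=1$. ∎

## APPENDIX B
## EXTREME SUMS ALONG A LINE

**Lemma 5:** Let $N$ be as in Proposition 1, and fix a sufficiently small $\varepsilon>0$.

(i) With probability $1-O(n^{-\varepsilon})$, all lines $\nu$ and all sets $A$ with $Nn^{-\varepsilon}\le|A|\le N$ satisfy $\|\Phi_\nu(A)\|\le(\frac12+C\varepsilon)|A|L$, where $C=C(\delta)$.

(ii) Fix a line $\nu$ and a unit vector $e\in\mathbb C^2$. With probability tending to one, some $A$ with $|A|=N$ satisfies $\|\Phi_\nu(A)-\frac12NLe\|\le2\varepsilon NL$.

*Proof:* By (15), we may replace $w_\mu$ by $w^\nu_\mu$ in $\Phi_\nu$.

(i) For $\zeta\sim\mathcal{CN}(0,I_2)$, the expectation of $\exp((1-\varepsilon)^2(\|\zeta\|+2)^2)$ is finite. Lemma 4 and Markov's inequality therefore give

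$$\sum_\mu\exp\big((1-\varepsilon)^2(\|w_\mu\|+1)^2\big)\le n^{1+\varepsilon}$$

with probability $1-O(n^{-\varepsilon})$. By (15), we then have, simultaneously for all $\nu$,

$$\Lambda_\nu:=\sum_{\mu\text{ crossing }\nu}\exp\big((1-\varepsilon)^2\|w^\nu_\mu\|^2\big)\le n^{1+\varepsilon}.$$

Note that $\mathbb E\exp(\mathrm{Re}(\xi_{\nu\mu}y))\le\exp(|y|^2/4)$ for every $y\in\mathbb C$. For a unit vector $e$, conditionally on the vectors $w^\nu_\mu$, it follows that

$$\mathbb E\sum_{|A|=k}\exp\big(2(1-\varepsilon)\,\mathrm{Re}\,e^*\Phi_\nu(A)\big)\le\frac{\Lambda_\nu^k}{k!}.$$

If $\Lambda_\nu\le n^{1+\varepsilon}$ and $k\ge Nn^{-\varepsilon}$, the right side is at most $\exp(k(L+2\varepsilon\log n+1))$. Outside an event of conditional probability $\exp(-k)$, every $A$ of size $k$ thus satisfies

$$\mathrm{Re}\,e^*\Phi_\nu(A)\le\frac{k(L+2\varepsilon\log n+2)}{2(1-\varepsilon)}.$$

Take a union bound over $\nu$, $k$, and an $\varepsilon$-net of unit vectors $e$. Since $L\ge\delta\log n$, this proves (i).

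(ii) Put $r=(1-\varepsilon)\sqrt{L/2}$. The unit ball around $re$ has standard complex Gaussian measure $\pi_r=\exp(-r^2+O(r))$. Changing its radius by $n^{-1/4}$ changes this measure by a factor $1+o(1)$.

By Lemma 4, one vector $w_\mu$ lies in this ball with probability $(1+o(1))\pi_r$, and two of the same type do so with probability $(1+o(1))\pi_r^2$. By Chebyshev's inequality and (15), with probability tending to one at least $n\exp(-r^2-O(r))$ crossing lines satisfy $\|w^\nu_\mu-re\|\le2$.

Conditionally on the vectors $w_\mu^\nu$, each of these lines independently satisfies $|\xi_{\nu\mu}-r|\le1$ with probability $\exp(-r^2+O(r))$. The number satisfying both conditions is binomial, with mean at least

$$n\exp\big(-(1-\varepsilon)^2L-O(\sqrt L)\big)\gg N.$$

Choosing $N$ of them gives $\Phi_\nu(A)=N(r^2e+O(r))$, which proves (ii). ∎

## APPENDIX C
## SINGULAR VALUES OF THE ERASED MATRIX

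We use the following bound [20, Theorem 4.4.5], applied to real and imaginary parts. If a $k\times k'$ matrix $A$ has independent centered entries of sub-Gaussian norm at most $s$, then

$$\mathbb P\big(\|A\|>Cs(\sqrt k+\sqrt{k'}+t)\big)\le4\exp(-t^2). \tag{17}$$

**Lemma 6:** There is a bounded function $h$, depending only on $p$ and $c_0$, with $h(\kappa)\to0$ as $\kappa\to0$, such that for every fixed $\kappa>0$,

$$\max_{|S|\le\kappa m}\sqrt{\sigma_1(E_S)^2+\sigma_2(E_S)^2}\le\sqrt{\gamma\kappa}+h(\kappa)+o_P(1).$$

*Proof:* By (2), the signal part of $E_S$ has Frobenius norm $O_\prec(n^{-1/2})$. We may therefore replace $Y$ by $W$.

Let $\mathcal B$ be the set of matrices of rank at most two and Frobenius norm at most one that are supported on at most $\kappa m$ rows and $\kappa m$ columns. The quantity to be bounded is

$$\max_S\max_{B\in\mathcal B}\sum_{(i,j)\in S}\mathrm{Re}(\bar B_{ij}W_{ij}).$$

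For every $\lambda>0$, it is at most

$$\lambda\kappa m+\max_{B\in\mathcal B}\sum_{i,j}\big(\mathrm{Re}(\bar B_{ij}W_{ij})-\lambda\big)_+. \tag{18}$$

For a standard real normal variable $\zeta$ and $t=\lambda/s$, the arithmetic–geometric mean inequality gives

$$\mathbb E(s\zeta-\lambda)_+=s\varphi(t)-\lambda Q(t)\le\frac{s^2\varphi(t)^2}{4\lambda Q(t)}\le\frac{\gamma s^2}{2\lambda}.$$

Apply this with $s^2=|B_{ij}|^2/(2pm)$, and recall that each entry is observed with probability $p$. For fixed $B$, the sum in (18) has mean at most $\gamma/(4m\lambda)$. Optimizing over $\lambda$ bounds (18) by $\sqrt{\gamma\kappa}+U$, where $U$ is the maximum over $\mathcal B$ of the centered sum.

The function $x\mapsto(x-\lambda)_+$ is 1-Lipschitz and vanishes at zero, and the entries of $W$ are symmetric. Symmetrization and the contraction principle [21, Ch. 11] give

$$\mathbb EU\le2\,\mathbb E\max_{B\in\mathcal B}\mathrm{Re}\,\mathrm{tr}(B^*W)\le2\sqrt2\;\mathbb E\max_{|I|,|J|\le\kappa m}\|W_{IJ}\|.$$

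By (17), the right side is at most $C(p,c_0)$. For small $\kappa$, a union bound over $I$ and $J$ improves this to $C(p,c_0)\sqrt{\kappa\log(1/\kappa)}$. These bounds define $h$.

Finally, resample one entry $W_{ij}$ as $W'_{ij}$. This decreases $U$ by at most $|B_{ij}||W_{ij}-W'_{ij}|$, where $B$ is a maximizer. The Efron–Stein inequality [21, Theorem 3.1] yields

$$\mathrm{Var}\,U\le\mathbb E\max_{i,j}|W_{ij}-W'_{ij}|^2=O(\log n/n).$$

Hence $U\le h(\kappa)+o_P(1)$. ∎
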